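\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ov}{ov}

\title{Orbit Recovery of Symmetric Tensors in High Dimensions:\\ Separation Degree and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orbit recovery is the problem of learning a signal from noisy copies, each transformed by an unknown group element. We study it for symmetric tensors of fixed order $p\ge3$ under the orthogonal group $O(d)$, as $d$ grows. We prove that the least degree at which invariant polynomials identify a generic tensor is $(1+o(1))D_0$, where $D_0=\frac{2p}{p-2}\cdot\frac{\log d}{\log\log d}$. To our knowledge, no bound sublinear in $d$ was known. The proof constructs a well-conditioned equivariant frame from polynomials of low degree.

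For a Gaussian tensor and noise variance $\sigma^2$, we obtain a phase transition at $\sigma^2\asymp d^{p-2}$. Below it, order $\sigma^2$ samples suffice, as if the rotations were known. Above it, $\sigma^{(2+o(1))D_0}$ samples are necessary for any nontrivial correlation with the signal. That many also suffice for accurate recovery, in time polynomial in the sample size. For statistical query algorithms, a superpolynomial barrier appears at every polynomially growing noise level.
\end{abstract}

\tableofcontents

\section{Introduction}

Given an object that is defined only up to a change of orthonormal basis, a standard way to learn it, or to learn from it, is to compute polynomial features that do not depend on the basis. Such invariants underlie rotation-invariant learning \cite{DG22,HDPD26}, descriptors in diffusion imaging \cite{GHP19}, inference on random tensors \cite{KMW24}, and the method of moments for multi-reference alignment and cryo-electron microscopy \cite{PWB19,BBK23}. Their cost is governed by their degree. In particular, fix a representation of a compact group, and let $D^*$ be the least degree at which invariants determine a generic orbit. Learning that orbit from randomly transformed copies with noise level $\sigma\to\infty$ then takes order $\sigma^{2D^*}$ samples \cite{BBK23,APS18}.

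This theory leaves two questions open for each family of actions: the value of $D^*$, and the sample complexity when the dimension grows along with the noise. Both have been studied mainly for finite groups and for rotations in two or three dimensions, where $D^*$ is often $3$ \cite{PWB19,BBK23,WW26}. We answer them, to first order in the exponent, for $O(d)$ acting on symmetric tensors, or equivalently on homogeneous polynomials in $d$ variables.

\subsection{Orbit recovery for random tensors}

Fix $p\ge3$ and put $V=\R^d$. Let $W=\Sym^p(V)\subset V^{\otimes p}$ carry the Frobenius norm, and let $m=\dim W\asymp d^p$. An element $g\in O(d)$ acts by $gT=g^{\otimes p}T$. We observe
\begin{equation}\label{eq:model}
Y_i=g_iT+\sigma Z_i,\qquad i=1,\dots,N,
\end{equation}
where $T$ and the $Z_i$ are standard Gaussian vectors in $W$, the $g_i$ are Haar distributed, and all are independent. The level $\sigma$ is known. The goal is to estimate the orbit of $T$. Throughout,
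\[
D_0=\frac{2p}{p-2}\cdot\frac{\log d}{\log\log d}.
\]

\begin{theorem*}[Informal statement]
Invariants of degree $(1+o(1))D_0$ are necessary and sufficient to identify a generic tensor. The sample complexity of \eqref{eq:model} is of order $\sigma^2$ when $1\le\sigma^2\ll d^{p-2}$, and is $\sigma^{(2+o(1))D_0}$ when $Cd^{p-2}\le\sigma^2\le\exp(d^{o(1)})$.
\end{theorem*}

For cubic forms, the degree is $(6+o(1))\log d/\log\log d$. Multiplying the noise variance by a constant near $\sigma^2=d$ raises the sample complexity from order $d$ to $d^{(6+o(1))\log d/\log\log d}$.

\subsection{A polynomial frame method}

Suppose first that $p$ is odd. A \emph{covariant} is a polynomial map $x:W\to V$ with $x(gT)=gx(T)$. Let $\Phi(T)$ be a matrix whose columns are covariants. The arrays
\begin{equation}\label{eq:moments}
\Gamma=\Phi^\top\Phi,\qquad \Theta=(\Phi^\top)^{\otimes r}T,
\end{equation}
with $r=p$, have invariant entries. If the columns of $\Phi$ span $V$, then $\Gamma$ determines them up to a rotation, and $\Theta$ lists the coordinates of $T$ against them. Algorithm~\ref{alg:main} carries this out. For even $p$, the matrix $-I$ fixes every tensor, so vector-valued covariants vanish. We then use matrix-valued covariants, $r=p/2$, and a rounding step.

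\begin{algorithm}[ht]
\caption{Orbit recovery from a polynomial frame}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $Y_1,\dots,Y_N$ and $\sigma$.
\STATE Let $\Phi$ be the frame of Section~\ref{sec:frame}, with columns in the space $\cS$ defined there.
\STATE Estimate the entries of $\Gamma$ and $\Theta$ by the unbiased averages \eqref{eq:unbiased}.
\STATE Form the matrix $H$ whose columns are the top $\dim\cS$ orthonormal eigenvectors of $\widehat\Gamma$, each divided by the square root of its eigenvalue.
\STATE Set $\widetilde T=(H^\top)^{\otimes r}\widehat\Theta$. If $p$ is odd, output $\widetilde T$. Otherwise round it by Algorithm~\ref{alg:round}.
\end{algorithmic}
\end{algorithm}

The difficulty is to show that covariants span as soon as there are slightly more than $\dim\cS$ of them. Two features of the construction make this possible.

\paragraph{Highly connected contractions.}
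Covariants of degree $k$ are indexed by networks on $k$ copies of $T$, and there are about $k^{(p/2-1)k}$ networks. Matrix words and trees provide only $e^{O(k)}$ of them, so they cannot span below degree of order $\log d$.

\paragraph{Removing small representations.}
We keep only covariants in which no representation of small dimension links one group of copies of $T$ to the others. Certain positive operators of trace one then have eigenvalues of high multiplicity, and hence small norm. These norms control all fluctuations of $\Phi\Phi^\top$.

\subsection{Connections to earlier work}

Earlier results on identifying a tensor from invariants are of two kinds.
\begin{itemize}
\item \emph{All orbits.} General degree bounds for invariant rings \cite{Der01} apply to every tensor, but grow at least exponentially in $d$; see \cite{Ass26} for polynomials under $O(d)$. Polynomial bounds for a different action, on point clouds, appear in \cite{HDPD26}.
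\item \emph{Generic orbits.} One can diagonalize a matrix built from $T$ and read $T$ in its eigenbasis. This gives generating rational invariants for even $p$ \cite{GHP19,Bre25} and average-case isomorphism tests for multiway arrays \cite{CEMQ26}. Expressing the eigenprojections through powers of the matrix takes degree of order $d$. For generic tuples of \emph{matrices}, words of length $O(\log d)$ span the matrix algebra \cite{KS16}.
\end{itemize}
The closest statistical result is by Romanov, Bendory and Ordentlich \cite{RBO21}, who found a high-dimensional phase transition for cyclic shifts of a Gaussian vector. Rates for rotations of the circle in growing dimension are in \cite{DFZ24}. Here the dimension of the group grows as well, and so does the exponent of $\sigma$.

Our proof borrows several ideas. Reading an object in an equivariant frame is classical \cite{FO99} and is used in learning \cite{Puny22}. For finite groups, Blum-Smith and Derksen \cite{BD25} bound the degree of generic separation by a spanning degree. Kunisky, Moore and Wein \cite{KMW24} developed the multigraph description of tensor invariants and covariants for statistical use. Bounding a matrix chaos by its flattenings goes back to \cite{HP93}; see also \cite{BLNH25}. Bounding an eigenvalue through its multiplicity is the argument of \cite{SX91,Gow08}. Our lower bounds build on moment matching \cite{BNR20,BBK23} and on hypercontractive arguments for statistical queries, as in \cite{DH21}.

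\subsection{Notation}

Constants $C,c>0$ and implied constants depend only on $p$ unless stated otherwise. Asymptotics refer to $d\to\infty$, and $d$ is always sufficiently large. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_q$ for the norm of $L^q(\gamma)$, where $\gamma$ is the standard Gaussian measure on $W$. A \emph{flattening} of a tensor is the matrix obtained by splitting its indices into rows and columns. Put $\rho=(1+\sigma^2)^{-1/2}$ and
\[
\dist(S,T)=\min_{g\in O(d)}\|S-gT\|,\qquad
\ov(S,T)=\max_{g\in O(d)}\frac{|\ip{S}{gT}|}{\|S\|\,\|T\|},
\]
with $\ov(0,T)=0$. The appendices collect facts about Gaussian chaos and about $O(d)$.

\section{Main results}

\subsection{Separation degree and sample complexity}

Let $D^*(d,p)$ be the least $D$ such that, for Lebesgue-almost every $T\in W$, every $T'\in W$ that agrees with $T$ on all invariant polynomials of degree at most $D$ lies in the orbit of $T$.

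\begin{theorem}\label{thm:degree}
For every fixed $p\ge3$, $D^*(d,p)=(1+o(1))D_0$.
\end{theorem}

The upper bound is stable, at a cost that is only polynomial in $d$.

\begin{theorem}\label{thm:upper}
There is an integer $D_1\le(1+o(1))D_0$, depending only on $d$ and $p$, with the following property. For all $\sigma\ge0$ and $\eps\in(0,1)$, if
\[
N\ge d^C(1+\sigma^2)^{D_1}/\eps^2,
\]
then the output $\widehat T$ of Algorithm~\ref{alg:main} satisfies $\dist(\widehat T,T)\le\eps$ with probability $1-O(1/d)$. The algorithm uses $Nd^{O(D_0)}$ arithmetic operations and at most two eigendecompositions of size $d^{O(1)}$.
\end{theorem}

The next theorem identifies the noise levels at which this exponent is optimal.

\begin{theorem}\label{thm:transition}
Consider the model \eqref{eq:model}.
\begin{enumerate}
\item[(a)] For all $\sigma>0$ and $N\ge1$, a least squares estimator satisfies
\[
\frac{\E\dist(\widehat T,T)^2}{m}\le C\Big(\frac{\sigma}{\sqrt N}+\frac{\sigma}{d^{(p-2)/2}}+e^{-cm}\Big).
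\]
If $N=o(\sigma^2)$, then $\ov(\widehat T,T)\to0$ in probability for every estimator.
\item[(b)] There is a constant $C_*$ such that the following holds for each fixed $\eps\in(0,1)$. If $\sigma^2\ge C_*d^{p-2}$, $\log\sigma\le d^{o(1)}$ and $N\le\sigma^{2(1-\eps)D_0}$, then $\ov(\widehat T,T)\to0$ in probability for every estimator.
\end{enumerate}
\end{theorem}

In the regime of (b), Theorem~\ref{thm:upper} gives vanishing error with $N=\sigma^{(2+o(1))D_0}$ samples, in time polynomial in $N$.

The estimator in (a) searches over all $N$ rotations, and there is evidence that its sample size cannot be matched efficiently. A statistical query algorithm \cite{Kea98} adaptively chooses functions $\varphi:W\to[-1,1]$. An oracle returns $\E[\varphi(Y_1)\mid T]$ up to an additive tolerance.

\begin{theorem}\label{thm:sq}
Fix $\beta>0$, and let $\sigma=d^\beta$ and $c_\beta=\min(\beta,1)/(5p)$. There is an oracle of tolerance $\sigma^{-c_\beta D_0}$ against which every algorithm making at most $\exp(d^{c_\beta})$ queries has $\ov(\widehat T,T)\to0$ in probability.
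\end{theorem}

Thus for $\beta<(p-2)/2$, polynomially many samples suffice, but such algorithms need precision $d^{-\Omega(\log d/\log\log d)}$. The running time in Theorem~\ref{thm:upper} has an exponent of the same order.

\subsection{The frame and the rounding step}\label{sec:frame}

Set $\ell=1$ for odd $p$ and $\ell=2$ for even $p$. Let $r=p/\ell$ and $\cS=\Sym^\ell(V)$, so that $W\subset\cS^{\otimes r}$. Let $U=V$ if $\ell=1$, and let $U$ be the space of traceless symmetric matrices if $\ell=2$. Write $n=\dim U\asymp d^\ell$.

For $a\in U\otimes\Sym^k(W)$, let $a^{(s)}:W^{\otimes s}\to U\otimes W^{\otimes(k-s)}$ be its flattening. Call $a$ \emph{primitive} if it is $O(d)$-invariant and
\begin{equation}\label{eq:primitive}
a^{(s)}\phi=0\quad\text{for all }1\le s\le k-1,\ 0\le t\le\ell,\text{ and equivariant linear }\phi:V^{\otimes t}\to W^{\otimes s}.
\end{equation}
The primitive tensors form a linear space $\cP_k$. Given orthonormal $a_1,\dots,a_M\in\cP_k$, define
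\begin{equation}\label{eq:frame}
x_b(T)=\sqrt{\frac{n}{M\,k!}}\;a_b^{(k)}\,\mathrm{He}_k(T)\in U,\qquad K=\sum_{b=1}^Mx_bx_b^\top ,
\end{equation}
where $\mathrm{He}_k$ is the Hermite tensor of Appendix~\ref{app:gauss} and $K$ is an operator on $U$. Each $x_b$ is an equivariant polynomial of degree $k$. In the algorithm,
\[
M=\lceil nd^{\eta}\rceil,\qquad \eta=(\log\log d)^{-1/2},
\]
and $k$ is the least odd integer $k\ge3$ with $\dim\cP_k\ge M$. The columns of $\Phi$ are $x_1,\dots,x_M$, together with $x_0=I/\sqrt d$ when $p$ is even.

For even $p$ we also use the two symmetric matrices
\[
A_{ij}=\sum_{i_2,\dots,i_r}T_{ij\,i_2i_2\cdots i_ri_r},\qquad
B_{ij}=\sum_{i_2,\dots,i_p}T_{i\,i_2\cdots i_p}T_{j\,i_2\cdots i_p}.
\]
Let $\cL_A$ be the operator $X\mapsto AX+XA$ on $\cS$, and put $\Gamma_A=\Phi^\top\cL_A\Phi$. Define $\cL_B$ and $\Gamma_B$ likewise. The \emph{moments} of $T$ are the entries of $\Gamma$ and $\Theta$, and for even $p$ also those of $\Gamma_A$ and $\Gamma_B$. They are $d^{O(1)}$ invariant polynomials of degree at most
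\[
D_1=rk+2 .
\]

\begin{algorithm}[ht]
\caption{Rounding for even $p$}\label{alg:round}
\begin{algorithmic}[1]
\STATE Estimate $\Gamma_A,\Gamma_B$ by \eqref{eq:unbiased}. Set $\widetilde\cL_A=H^\top\widehat\Gamma_AH$, $\widetilde\cL_B=H^\top\widehat\Gamma_BH$ and $\iota=\sqrt d\,H^\top\widehat\Gamma e_0$.
\STATE Compute an orthonormal eigenbasis of $\widetilde\cL_A$. Name the eigenvectors with $|\ip{w}{\iota}|>1/2$ as $w_{11},\dots,w_{dd}$, with eigenvalues $2\widehat\lambda_1>\dots>2\widehat\lambda_d$. Choose signs so that $\ip{w_{ii}}{\iota}>0$.
\STATE For $i<j$, let $w_{ij}$ be the eigenvector whose eigenvalue is nearest to $\widehat\lambda_i+\widehat\lambda_j$.
\STATE For $2\le i<j$, choose the sign of $w_{ij}$ so that $\ip{w_{ij}}{\widetilde\cL_B\iota}\ip{w_{1i}}{\widetilde\cL_Bw_{1j}}>0$.
\STATE Define a linear map $R$ by $Rw_{ii}=e_ie_i^\top$ and $Rw_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt2$. Output the orthogonal projection of $R^{\otimes r}\widetilde T$ onto $W$.
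\end{algorithmic}
\end{algorithm}

If a step of either algorithm is undefined, the output is $0$. We call the map from estimated moments to the output the \emph{decoder}.

\subsection{Proof outline for Theorems~\ref{thm:degree} and~\ref{thm:upper}}

The argument has three parts. The first counts invariants and primitive tensors. Let $h_j$ be the dimension of the space of homogeneous invariants of degree $j$ on $W$.

\begin{lemma}\label{lem:count}
(a) For all $j\ge1$, $h_j\le\big(C_1\min(j,d^2)^{p/2-1}\big)^j$, where $C_1\ge1$ is a constant.

(b) If $k\ge3$ is odd and $pk\le d/2$, then $\dim\cP_k\ge(k!)^{p/2-1}e^{-Ck}$.
\end{lemma}

Since $M=d^{\ell+o(1)}$, part (b) shows that the algorithm's parameters satisfy
\begin{equation}\label{eq:k}
k\le\Big(\frac{2\ell}{p-2}+o(1)\Big)\frac{\log d}{\log\log d},\qquad D_1\le(1+o(1))D_0 .
\end{equation}
Part (a) shows that, for fixed $\lambda\in(0,1)$,
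\begin{equation}\label{eq:few}
\sum_{1\le j\le\lambda D_0}h_j\le d^{\lambda p+o(1)} .
\end{equation}
The second part is the main estimate.

\begin{lemma}\label{lem:frame}
Suppose $pk\le d/2$ and $n\le M\le\binom d{\ell+1}$. For any orthonormal $a_1,\dots,a_M\in\cP_k$ and any even $q\ge2$,
\[
\big(\E\|K-I\|_{\rm op}^q\big)^{1/q}\le n^{1/q}(1+2eq)^k\sqrt{n/M}.
\]
\end{lemma}

Take $q=2\lceil\log\log d\rceil$. By \eqref{eq:k}, $n^{1/q}(1+2eq)^k=d^{o(\eta)}$, so the right side is at most $d^{-\eta/3}$. Since $\eta q\to\infty$, Markov's inequality gives
\begin{equation}\label{eq:tight}
\Pp\{\|K-I\|_{\rm op}>1/2\}\le(2d^{-\eta/3})^q\le1/d .
\end{equation}

The third part concerns the decoder. For even $p$, let $\lambda_1\ge\dots\ge\lambda_d$ and $u_1,\dots,u_d$ be the eigenvalues and orthonormal eigenvectors of $A$. Let $\Delta(T)$ be the minimum of all gaps between the numbers $\lambda_i+\lambda_j$, $i\le j$, and all values $|u_i^\top Bu_j|$, $i<j$. For odd $p$, put $\Delta(T)=1$. Call $T$ \emph{regular} if the columns of $\Phi(T)$ span $\cS$ and $\Delta(T)>0$.

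\begin{lemma}\label{lem:decode}
(a) For $0<t<1$, $\Pp\{\Delta(T)\le t\}\le C(d^5t+d^2\sqrt t)$.

(b) Given the exact moments of a regular $T$, the decoder returns a point of its orbit. Every tensor with the same moments is also regular.

(c) There is a constant $C_2$ with the following property. Suppose $\|K-I\|_{\rm op}\le1/2$, $\Delta(T)\ge d^{-6}$ and $\|T\|\le d^p$. If the vector of moments is given with Euclidean error at most $\zeta\le d^{-C_2}$, then $\dist(\widehat T,T)\le d^{C_2}\zeta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
By \eqref{eq:tight}, $\det K$ is a nonzero polynomial in $T$. Together with Lemma~\ref{lem:decode}(a), this shows that almost every $T$ is regular. If $T'$ has the same moments as a regular $T$, then by Lemma~\ref{lem:decode}(b) the decoder's output lies in both orbits. Hence $D^*\le D_1$.

Conversely, fix $\lambda<1$ and consider the map listing a basis of the invariants of degree at most $\lambda D_0$. Its Jacobian has maximal rank on a nonempty open set. There its fibers are manifolds of dimension at least $m-d^{\lambda p+o(1)}>d^2$, by \eqref{eq:few}. An orbit has dimension less than $d^2$, so no such fiber lies in one orbit. Hence $D^*>\lambda D_0$.
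\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f$ be one of the moments, with chaos decomposition $f=\sum_{j\le D_1}f_j$. Each $f_j$ is invariant. Estimate $f(T)$ by
\begin{equation}\label{eq:unbiased}
\widehat f=\frac1N\sum_{i=1}^N\sum_{j\le D_1}\rho^{-j}f_j(\rho Y_i).
\end{equation}
Given $T$, the $N$ terms are independent, and each has mean $f(T)$ by \eqref{eq:mehler}. Unconditionally, $\rho Y_i\sim\gamma$. Therefore
\[
\E(\widehat f-f(T))^2\le\frac1N\sum_j\rho^{-2j}\|f_j\|_2^2\le\frac{(1+\sigma^2)^{D_1}}{N}\|f\|_2^2 .
\]
For fixed $q\ge2$, applying \eqref{eq:hyper} to each coordinate gives $(\E\|x_b\|^q)^{2/q}\le(q-1)^k\E\|x_b\|^2\le d^{o(1)}$. So $\|f\|_2\le d^{O(1)}$ by H\"older's inequality.

Sum over the moments and apply Markov's inequality. For $C$ large enough, the total error is at most $\eps d^{-C_2}$ with probability at least $1-1/d$. The other hypotheses of Lemma~\ref{lem:decode}(c) hold with probability $1-O(1/d)$, by \eqref{eq:tight}, Lemma~\ref{lem:decode}(a) and $\E\|T\|^2\le d^p$. This proves the error bound.

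By Appendix~\ref{app:inv}, a basis of $\cP_k$ is found by solving an explicit linear system of size $d^{O(k)}$. Each polynomial in \eqref{eq:unbiased} has $d^{O(D_1)}$ coefficients, and can be computed and evaluated in that many operations.
\end{proof}

\section{Proofs}

Sections~\ref{sec:count}--\ref{sec:decode} prove Lemmas~\ref{lem:count}--\ref{lem:decode}. Sections~\ref{sec:low} and~\ref{sec:lower} prove Theorems~\ref{thm:transition} and~\ref{thm:sq}; of the three lemmas, they use only Lemma~\ref{lem:count}(a).

\subsection{Counting invariants and primitive tensors}\label{sec:count}

We use the pairing tensors $\delta_\pi$ of Appendix~\ref{app:inv}. Grouping the slots of a tensor into vertices turns a pairing $\pi$ into a multigraph, with loops allowed.

\subsubsection{Proof of Lemma~\ref{lem:count}(a)}

The invariant part of $\Sym^j(W)$ is spanned by symmetrized pairing tensors. So $h_j$ is at most the number of isomorphism classes of $p$-regular multigraphs on $j$ vertices.

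A connected one is specified by a spanning tree and a pairing of the remaining $(p-2)j+2$ half-edges. This gives at most $4^j(pj)^{(p/2-1)j+1}\le(Cj^{p/2-1})^j$ classes. There are at most $2^j$ lists of component sizes, so $h_j\le(2Cj^{p/2-1})^j$. For $j\ge d^2$ we use instead
\[
h_j\le\binom{m+j-1}{j}\le\big(e(1+m/j)\big)^j\le(2ed^{p-2})^j. \tag*{\qed}
\]

\subsubsection{Proof of Lemma~\ref{lem:count}(b)}

Consider multigraphs with a root of degree $\ell$ and $k$ other vertices of degree $p$. For each isomorphism class $F$, let $\tau_F$ be the average of $\delta_\pi$ over the pairings with graph $F$. These pairings form one orbit under permutations of the nonroot vertices and of the slots at each vertex. Hence the $\tau_F$ span the invariant part $\mathcal A$ of $\cS\otimes\Sym^k(W)$. They are linearly independent because the $\delta_\pi$ are.

Call $F$ \emph{good} if the root has no loop, and every set of $s$ nonroot vertices with $1\le s\le k-1$ has more than $\ell$ edges to its complement.

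\paragraph{From good graphs to primitive tensors.}
The tensors $a\in\mathcal A$ orthogonal to every $\tau_F$ with $F$ not good form a space whose dimension is the number of good classes. We claim that each such $a$ is primitive. By the symmetry of $a$, we have $\ip{a}{\delta_\pi}=0$ whenever the graph of $\pi$ is not good.

If $\ell=2$, the contraction of $a$ over its two root slots is invariant and orthogonal to every pairing tensor, so it vanishes. Thus $a\in U\otimes\Sym^k(W)$ in both cases.

Now take $\phi$ as in \eqref{eq:primitive} and put $\psi=a^{(s)}\phi$. Both $\phi$ and $\psi$ are equivariant, hence are combinations of pairing tensors. So $\psi\phi^\top$ is a combination of tensors $\delta_\pi$ in which at most $t\le\ell$ pairs join the last $s$ vertices to the rest. None of these has a good graph. Therefore $\Tr\psi^\top\psi=\ip{a^{(s)}}{\psi\phi^\top}=0$, which proves the claim.

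\paragraph{The number of good graphs.}
Take the union of $\lfloor p/2\rfloor$ Hamilton cycles on $\{1,\dots,k\}$. If $p$ is odd, add a perfect matching of these vertices and the root. If $p$ is even, insert the root into an edge of the first cycle. Each cycle leaves every nonempty proper subset of $\{1,\dots,k\}$ along at least two edges, and $2\lfloor p/2\rfloor>\ell$. So the graph is good.

There are $(k-1)!/2$ Hamilton cycles and $k!!\ge\sqrt{k!}$ matchings, hence at least $(k!)^{p/2}(2k)^{-p}$ choices. A class arises from at most $k!\,p^{pk}$ of them, because a choice is determined by labeling the vertices and saying which cycle or matching each edge belongs to. Dividing gives the bound. \qed

\subsection{Conditioning of the frame}

We now prove Lemma~\ref{lem:frame}. Fix orthonormal bases of $U$ and $W$, and collect the $a_b$ into one tensor of norm one:
\[
\Psi[b,i,y]=M^{-1/2}a_b[i,y],\qquad y=(y_1,\dots,y_k).
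\]
It is symmetric in its $k$ indices from $W$. Let $\alpha_t$ be the squared operator norm of its flattening whose rows are $i$ and $t$ of those indices. Let $\beta_t$ be the same quantity when the rows are $t$ of those indices alone.

\subsubsection{Flattenings of $\Psi$}

\begin{lemma}\label{lem:flat}
We have $\alpha_0=1/n$, and $\max(\alpha_t,\beta_t)\le1/M$ for $1\le t\le k$.
\end{lemma}

\begin{proof}
The numbers $\alpha_t$ and $\beta_t$ are the top eigenvalues of
\[
\frac1M\sum_ba_b^{(k-t)}\big(a_b^{(k-t)}\big)^\top
\qquad\text{and}\qquad
\frac1M\sum_b\big(a_b^{(t)}\big)^\top a_b^{(t)},
\]
respectively. Both operators are positive semidefinite and equivariant, with trace one.

Every equivariant map $U\to U$ is scalar, so $a_b^{(k)}(a_{b'}^{(k)})^\top=\ip{a_b}{a_{b'}}I/n$. This gives $\alpha_0=1/n$ and $\beta_k=1/(Mn)$. Orthonormality gives $\alpha_k=1/M$.

Call an irreducible representation \emph{small} if it embeds in $V^{\otimes j}$ for some $j\le\ell$. Let $1\le s\le k-1$. By \eqref{eq:primitive}, every small subrepresentation of $W^{\otimes s}$ lies in the kernel of $a_b^{(s)}$. The ranges of $a_b^{(s)}$ and of its transpose are isomorphic to the orthogonal complement of this kernel. Their irreducible constituents therefore embed in $V^{\otimes ps}$ and are not small. By Lemma~\ref{lem:large}, each has dimension at least $\binom d{\ell+1}\ge M$.

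For $1\le t\le k-1$, the top eigenspace of either operator is a subrepresentation of a sum of such ranges. Its dimension is thus at least $M$. Since the trace is one, the top eigenvalue is at most $1/M$.
\end{proof}

For $0\le s\le k$, contract two copies of $\Psi$ along $b$ and $k-s$ of the indices from $W$. Writing $z$ for the contracted indices, define
\[
R_s[i,y;j,y']=\sum_z\Psi[z,i,y]\,\Psi[z,j,y'],
\]
where $y$ and $y'$ now have length $s$.

\begin{lemma}\label{lem:R}
For $1\le s\le k$, every flattening of $R_s$ with $i$ among the rows and $j$ among the columns has operator norm at most $(nM)^{-1/2}$.
\end{lemma}

\begin{proof}
Split $y=(u,v)$ and $y'=(u',v')$ so that the rows are $(i,u,v')$ and the columns are $(j,u',v)$. Up to reordering indices, this matrix has the two factorizations
\[
\big(\Psi_{(i,u)\mid(z,v)}\otimes I_{v'}\big)\big(\Psi_{(z,v')\mid(j,u')}\otimes I_v\big)
=\big(\Psi_{v'\mid(z,j,u')}\otimes I_{(i,u)}\big)\big(\Psi_{(z,i,u)\mid v}\otimes I_{(j,u')}\big),
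\]
where subscripts of $\Psi$ list rows and columns. The first bounds the norm by $(\alpha_{|u|}\alpha_{|u'|})^{1/2}$, where $|u|$ is the length of $u$. By Lemma~\ref{lem:flat} and $M\ge n$, this is at most $(nM)^{-1/2}$ unless $u$ and $u'$ are both empty. In that case the second bounds the norm by $\beta_s\le1/M\le(nM)^{-1/2}$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:frame}}

Define symmetric random matrices $X_s$ by $(X_s)_{ij}=\ip{R_s[i,\cdot\,;j,\cdot]}{\mathrm{He}_{2s}(T)}$. The product formula \eqref{eq:product} and the identity $nR_0=I$ give
\begin{equation}\label{eq:expand}
K-I=n\sum_{s=1}^k\binom ks\frac{1}{s!}X_s .
\end{equation}

By the diagram formula, $\E\Tr X_s^q$ is a sum of at most $(2sq)^{sq}$ contractions. In each, $q$ copies of $R_s$ are joined in a cycle along their indices from $U$, and their $2sq$ indices from $W$ are paired, with no pair inside one copy.

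Fix such a pairing and number the copies $1,\dots,q$. Flatten copy $t$ as follows. Its rows are its first index from $U$ and the indices paired with earlier copies. Its columns are its second index from $U$ and the indices paired with later copies. Let $O_t$ be this matrix, tensored with one identity on $W$ for each pair joining a copy before $t$ to a copy after $t$. The columns of $O_t$ then match the rows of $O_{t+1}$. The product $O_1\cdots O_q$ is an operator on $U$, and the contraction is its trace. By Lemma~\ref{lem:R}, this trace has absolute value at most $n(nM)^{-q/2}$.

As $q$ is even, $\|X_s\|_{\rm op}^q\le\Tr X_s^q$. Hence
\[
\big(\E\|X_s\|_{\rm op}^q\big)^{1/q}\le n^{1/q}(2sq)^s(nM)^{-1/2}.
\]
Insert this in \eqref{eq:expand}, and use $s^s/s!\le e^s$ and the binomial theorem. \qed

\subsection{Analysis of the decoder}\label{sec:decode}

\subsubsection{Proof of Lemma~\ref{lem:decode}(a)}

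We may assume that $p$ is even.

\paragraph{Eigenvalue sums.}
The traceless part of $A$ is a centered Gaussian vector in $U$ with an invariant law, so it is isotropic. Entries of $T$ with different index multisets are independent, each with variance at least $1/p!$. Thus $\E A_{12}^2\ge1/p!$.

Gaps between the sums $\lambda_i+\lambda_j$ depend only on the traceless part. Up to a scale factor bounded below, they therefore have the same law as for the Gaussian orthogonal ensemble, whose unordered eigenvalues have density proportional to $\prod_{i<j}|\mu_i-\mu_j|\prod_ie^{-\mu_i^2/4}$.

Given the others, one eigenvalue has density proportional to $|h|$, where $h(x)=P(x)e^{-x^2/4}$ and $\deg P<d$. The function $h$ lies in the span of the first $d$ Hermite functions. These are orthonormal in $L^2(dx)$, and bounded by one by Cram\'er's inequality. Hence
\[
\sup h^2\le d\int h^2\le d\,\sup|h|\int|h| ,
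\]
so the conditional density is at most $d$. Each gap is the absolute value of one of at most $d^4$ nonzero integer combinations of the $\mu_i$. So some gap is at most $t$ with probability at most $Cd^5t$.

\paragraph{Entries of $B$.}
Let $W_0$ be the kernel of the linear map $T\mapsto A$. The matrix $A$ determines the component of $T$ orthogonal to $W_0$. The component in $W_0$ is independent of $A$ and has an invariant law. Put $g=[u_1\cdots u_d]$ and $T'=g^\top T$. Given $A$, the tensor $T'$ is thus a fixed element of $W_0^\perp$ plus a standard Gaussian vector in $W_0$. Also $u_i^\top Bu_j=B(T')_{ij}$.

Fix $i\ne j$ and a set $J$ of $p-1$ other indices. Consider the symmetric unit tensors supported on the orderings of $J\cup\{i\}$ and of $J\cup\{j\}$. Both lie in $W_0$, since $p\ge4$ and their indices are distinct. The coordinates $\xi,\xi'$ of $T'$ along them are independent standard Gaussians, independent of the remaining entries. Moreover $B(T')_{ij}=\xi\xi'/p+\omega$, where $\omega$ depends only on the remaining entries. Splitting on whether $|\xi'|\le\sqrt t$ gives $\Pp\{|B(T')_{ij}|\le t\}\le C\sqrt t$. A union bound finishes the proof. \qed

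\subsubsection{Proof of Lemma~\ref{lem:decode}(b)}

With exact moments, $H^\top\Gamma H=I$. So $Q=\Phi H$ is an isometry from $\R^{\dim\cS}$ onto $\cS$, and $\widetilde T=(Q^\top)^{\otimes r}T$. For odd $p$ we have $Q\in O(d)$, and $\widetilde T$ is in the orbit of $T$.

For even $p$ we also have
\begin{equation}\label{eq:exact}
\widetilde\cL_A=Q^\top\cL_AQ,\qquad\widetilde\cL_B=Q^\top\cL_BQ,\qquad\iota=Q^\top(I),
\end{equation}
where $Q^\top(I)$ is the image of the identity matrix $I\in\cS$. The operator $\cL_A$ has the simple eigenvalues $\lambda_i+\lambda_j$, with eigenvectors $E_{ii}=u_iu_i^\top$ and $E_{ij}=(u_iu_j^\top+u_ju_i^\top)/\sqrt2$. Since $\ip{E_{ij}}{I}$ is one for $i=j$ and zero otherwise, steps 2 and 3 of Algorithm~\ref{alg:round} give $w_{ii}=Q^\top E_{ii}$ and $w_{ij}=\pm Q^\top E_{ij}$.

After changing signs of $u_2,\dots,u_d$, we may assume that $w_{1j}=Q^\top E_{1j}$ for all $j$. For $2\le i<j$,
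\[
\ip{E_{ij}}{\cL_BI}=2\sqrt2\,u_i^\top Bu_j,\qquad\ip{E_{1i}}{\cL_BE_{1j}}=u_i^\top Bu_j\ne0 .
\]
So step 4 gives $w_{ij}=Q^\top E_{ij}$. Therefore $RQ^\top$ is the map $X\mapsto g^\top Xg$ with $g=[u_1\cdots u_d]$, and the output is $g^\top T$.

Finally, let $T'$ have the same moments. The rank of $\Gamma$ shows that $\Phi(T')$ spans $\cS$. For even $p$, \eqref{eq:exact} then holds for $T'$ with its own isometry. So $T'$ has the same eigenvalue sums, and the same values $|u_i^\top Bu_j|=|\ip{w_{ij}}{\widetilde\cL_B\iota}|/(2\sqrt2)$. Hence $T'$ is regular. \qed

\subsubsection{Proof of Lemma~\ref{lem:decode}(c)}

The top $\dim\cS$ eigenvalues of $\Gamma$ are at least $1/2$. By Weyl's inequality, $\|H\|_{\rm op}\le2$. Since $H^\top\widehat\Gamma H=I$, the square matrix $\Phi H$ satisfies $\|(\Phi H)^\top\Phi H-I\|_{\rm op}\le4\zeta$. Its polar factor $Q$ is an isometry with $\|\Phi H-Q\|_{\rm op}\le4\zeta$. It follows that $\|\widetilde T-(Q^\top)^{\otimes r}T\|\le C\zeta(1+\|T\|)$, which settles odd $p$.

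For even $p$, the matrices $A$ and $B$ have norm $d^{O(1)}$. So \eqref{eq:exact} holds up to errors $d^{O(1)}\zeta$; here and below the exponents do not depend on $C_2$. The eigenvalues of $\cL_A$ are $d^{-6}$-separated. By the Weyl and Davis--Kahan inequalities, the eigenvalues and eigenvectors of $\widetilde\cL_A$ are within $d^{O(1)}\zeta$ of $\lambda_i+\lambda_j$ and $\pm Q^\top E_{ij}$.

With exact data, each comparison in steps 2--4 holds with margin at least $d^{-12}$. For $C_2$ large enough, these steps therefore select the correct labels and signs. Then $RQ^\top$ is within $d^{O(1)}\zeta$ of $X\mapsto g^\top Xg$, and $R^{\otimes r}\widetilde T$ is within $d^{O(1)}\zeta$ of $g^\top T$. Projecting onto $W$ does not increase the error. \qed

\subsection{The low-noise regime}\label{sec:low}

\begin{lemma}\label{lem:overlap}
For a fixed unit tensor $S$, $\E\max_g|\ip{S}{gT}|\le Cd$. For fixed $\eps\in(0,1)$ and large $d$, uniformly in $S$, $\Pp\{\ov(S,T)\ge\eps\}\le2e^{-c\eps^2m}$.
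\end{lemma}

\begin{proof}
We have $\|gS-g'S\|\le p\|g-g'\|_{\rm op}$, and $O(d)$ has $t$-nets of size $(3/t)^{d^2}$ in operator norm for $t\le1$. Dudley's bound gives the first claim. The maximum is $1$-Lipschitz in $T$, and $d=o(\sqrt m)$. So Gaussian concentration and $\Pp\{\|T\|<\sqrt m/2\}\le e^{-cm}$ give the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}(a)]
Let $\mathcal T=\{(g'_1S,\dots,g'_NS):\|S\|\le2\sqrt m,\ g'_i\in O(d)\}$. Let $\widehat\theta$ be a nearest point of $\mathcal T$ to $(Y_1,\dots,Y_N)$, and let $\widehat T$ be its first component. Put $\theta=(g_iT)_i$ and $Z=(Z_i)_i$. If $\|T\|\le2\sqrt m$, then $\theta\in\mathcal T=-\mathcal T$, so
\[
N\dist(\widehat T,T)^2\le\|\widehat\theta-\theta\|^2\le2\sigma\ip{Z}{\widehat\theta-\theta}\le4\sigma\sup_{\theta'\in\mathcal T}\ip{Z}{\theta'} .
\]
Covering $S$ and each $g'_i$ separately gives a $t\sqrt{Nm}$-net of $\mathcal T$ of size $(C/t)^{m+Nd^2}$. By Dudley's bound, the supremum has mean at most $C\sqrt{Nm(m+Nd^2)}$. The event $\|T\|>2\sqrt m$ contributes at most $Cme^{-cm}$ to $\E\dist(\widehat T,T)^2$. This proves the upper bound.

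For the converse, reveal the $g_i$. Then $T=T_1+T_2$, where the posterior mean $T_1$ has $\E\|T_1\|^2=mN/(N+\sigma^2)=o(m)$. The remainder $T_2$ is an isotropic Gaussian of variance at most one, independent of the data. By Lemma~\ref{lem:overlap}, every unit-norm estimator has $\E\max_g|\ip{\widehat T}{gT}|\le\E\|T_1\|+Cd=o(\sqrt m)$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

The plan is to reveal all low-degree invariants of $T$ to high precision. They are too few to locate the orbit, and once they are known the samples add almost nothing.

Let $\cB_j$ be an orthonormal basis of the invariant part of the $j$th chaos, so $|\cB_j|=h_j$. Let $L_T$ be the density of $\rho Y_1$ given $T$, relative to $\gamma$. It is bounded and invariant. By \eqref{eq:mehler},
\[
L_T=1+\sum_{j\ge1}\rho^j\sum_{f\in\cB_j}f(T)f\qquad\text{in }L^2(\gamma).
\]
Split it by degree as $L_T=L_T^{\le D}+L_T^{>D}$.

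\begin{lemma}\label{lem:cells}
Fix $\lambda\in(0,1)$, let $D=\lfloor\lambda D_0\rfloor$, and suppose $0\le\log\sigma\le d^{o(1)}$. The set
\[
\cG=\Big\{T:\ \sum_{f\in\cB_j}f(T)^2\le(\log d)^{pj}\text{ for all }1\le j\le D\Big\}
\]
has probability $1-o(1)$. It can be partitioned into at most $\exp(d^{\lambda p+o(1)})$ cells such that $\|L_T^{\le D}-L_{T'}^{\le D}\|_2\le\rho^D$ whenever $T$ and $T'$ share a cell.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:count}(a) gives $h_j\le(\log d)^{pj/2}$ for $j\le D$. By Markov's inequality, $\Pp\{T\notin\cG\}\le\sum_{j\ge1}(\log d)^{-pj/2}=o(1)$. On $\cG$, the vector of values $f(T)$, $f\in\cB_1\cup\dots\cup\cB_D$, lies in a ball of radius $d^{O(1)}$. Its dimension is at most $d^{\lambda p+o(1)}$ by \eqref{eq:few}. Partition this ball into sets of diameter at most $\rho^D$ using a net, and note that $\log(d^{O(1)}\rho^{-D})=d^{o(1)}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:transition}(b)}

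Take $C_*=2C_1$, $\lambda=1-\eps/2$ and $D=\lfloor\lambda D_0\rfloor$. Put $\tau=d^{p+1}\rho^{2D}$.

\paragraph{The high-degree part.}
We have $C_1d^{p-2}\rho^2\le1/2$. For $j>D$, use the two bounds in Lemma~\ref{lem:count}(a) on $D$ factors and on $j-D$ factors respectively:
\[
h_j\rho^{2j}\le\big(C_1j^{p/2-1}\rho^2\big)^D\,2^{D-j}.
\]
With $\nu=(p/2-1)D$ we have $j^\nu2^{-j/2}\le(2\nu)^\nu$. Hence
\[
\E\|L_T^{>D}\|_2^2=\sum_{j>D}h_j\rho^{2j}\le3(2C_1)^D(2\nu)^\nu\rho^{2D}\le d^p\rho^{2D}.
\]
So $\cG'=\{T\in\cG:\|L_T^{>D}\|_2^2\le\tau\}$ has probability $1-o(1)$.

\paragraph{The density is rarely small.}
Let $T\in\cG'$. By \eqref{eq:hyper} and $\rho\le d^{-1/2}$,
\[
\|L_T^{\le D}-1\|_{4D}\le\sum_{j=1}^D\big(\rho\sqrt{4D}\,(\log d)^{p/2}\big)^j\le\sqrt\rho/4 .
\]
Thus $\gamma\{|L_T^{\le D}-1|>1/4\}\le\rho^{2D}$. Also $\gamma\{|L_T^{>D}|>1/4\}\le16\tau$. Together these give $\gamma\{L_T<1/2\}\le17\tau$.

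\paragraph{Comparison within a cell.}
If $T,T'\in\cG'$ share a cell, then $\|L_T-L_{T'}\|_2^2\le5\tau$. Where either density is at least $1/2$, we have $(\sqrt{L_T}-\sqrt{L_{T'}})^2\le2(L_T-L_{T'})^2$. Elsewhere the left side is at most $1/2$. Therefore
\[
\int\big(\sqrt{L_T}-\sqrt{L_{T'}}\big)^2d\gamma\le19\tau .
\]
Squared Hellinger distance is subadditive over products, so the laws of $N$ samples are within $\sqrt{19N\tau}$ in total variation. This tends to zero, because $N\tau\le d^{p+1}\sigma^{2-\eps D_0}$, $\sigma^2\ge d$ and $D_0\to\infty$.

\paragraph{Conclusion.}
Choose a representative in $\cG'$ for each cell meeting $\cG'$. For each representative, run the estimator on samples generated from it, independently of $T$. Fix $\eps'\in(0,1)$. By the comparison above, $\Pp\{\ov(\widehat T,T)\ge\eps'\}$ is at most $o(1)$ plus the probability that one of these outputs has overlap at least $\eps'$ with $T$. By Lemmas~\ref{lem:overlap} and~\ref{lem:cells}, the latter is at most
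\[
2\exp\big(d^{\lambda p+o(1)}-c\eps'^2m\big)=o(1). \tag*{\qed}
\]

\subsubsection{Proof of Theorem~\ref{thm:sq}}

Let $\kappa=\min(\beta,1)$ and $q=d^\kappa$. Apply Lemma~\ref{lem:cells} with $\lambda=\kappa/(2p)$, obtaining $\exp(d^{\kappa/2+o(1)})$ cells. For $T\in\cG$, let $T_*$ be a fixed representative of its cell. Regard a query $\varphi$ as a function of $\rho Y_1$, so its true value is $\ip{L_T}{\varphi}$ in $L^2(\gamma)$. The oracle answers $\ip{L_{T_*}^{\le D}}{\varphi}$ if $T\in\cG$ and this is within tolerance. Otherwise it answers the true value.

For fixed $\varphi$, view $F_\varphi(T)=\ip{L_T^{>D}}{\varphi}$ as a function of $T$. By \eqref{eq:hyper}, $\|\varphi\|_2\le1$ and $q\rho^2\le1/\sigma$,
\[
\|F_\varphi\|_q^2\le\sum_{j>D}(q\rho^2)^j\sum_{f\in\cB_j}\ip{f}{\varphi}^2\le\sigma^{-D}.
\]
So $|F_\varphi(T)|\le e\sigma^{-D/2}$ except with probability $e^{-q}$. On this event, if $T\in\cG$, the first answer errs by at most $\rho^D+e\sigma^{-D/2}\le\sigma^{-c_\beta D_0}$.

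Fix the algorithm's random seed. Each cell determines one transcript, in which the first answer is always given. These transcripts contain at most $\exp(d^{\kappa/2+o(1)})$ queries in total. By a union bound, with probability $1-o(1)$ the actual transcript is that of the cell of $T$. The output then belongs to a list of $\exp(d^{\kappa/2+o(1)})$ tensors that does not depend on $T$. Lemma~\ref{lem:overlap} completes the proof. \qed

\section{Conclusion}

For symmetric tensors under $O(d)$, invariants identify a generic orbit at essentially the degree where their number first reaches the number of parameters. The same degree gives the exponent of the sample complexity once $\sigma^2$ exceeds a constant multiple of $d^{p-2}$.

Our results are asymptotic. The $o(1)$ terms decay slowly, and we do not propose the estimator for practical use. We have located the transition only up to a constant factor, and have not determined the second-order term of $D^*(d,p)$. It also remains open whether polynomial degree suffices to separate all orbits, rather than generic ones.

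\appendix

\section{Gaussian chaos}\label{app:gauss}

The following facts are in \cite[Chapters 2--5]{Jan97}. Gaussian concentration, covering numbers, Dudley's bound and the matrix perturbation inequalities used above are in \cite{Ver18}.

Let $Z\sim\gamma$ and $\mathrm{He}_j(x)=\E(x+\sqrt{-1}\,Z)^{\otimes j}$. For $f\in W^{\otimes j}$, write $\mathsf I(f)=\ip{f}{\mathrm{He}_j(T)}$. The map $f\mapsto\mathsf I(f)/\sqrt{j!}$ is an equivariant isometry from $\Sym^j(W)$ onto the $j$th \emph{chaos}, and $L^2(\gamma)$ is the orthogonal sum of the chaoses.

For $f,f'\in\Sym^k(W)$, let $f\otimes_tf'$ denote their contraction along $t$ indices. The product formula states that
\begin{equation}\label{eq:product}
\mathsf I(f)\,\mathsf I(f')=\sum_{s=0}^k(k-s)!\binom ks^2\,\mathsf I(f\otimes_{k-s}f').
\end{equation}
The diagram formula applies to arbitrary tensors $f_1,\dots,f_q$. It states that $\E\prod_t\mathsf I(f_t)$ is the sum of the complete contractions of $f_1\otimes\dots\otimes f_q$ along all pairings with no pair inside one factor.

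If $f_j$ lies in the $j$th chaos, then Mehler's formula and Nelson's hypercontractivity inequality give, for $0<\rho\le1$ and $q\ge2$,
\begin{align}
\E f_j\big(\rho x+\sqrt{1-\rho^2}\,Z\big)&=\rho^jf_j(x),\label{eq:mehler}\\
\Big\|\sum_jf_j\Big\|_q^2&\le\sum_j(q-1)^j\|f_j\|_2^2.\label{eq:hyper}
\end{align}

\section{Tensor representations of the orthogonal group}\label{app:inv}

For a perfect matching $\pi$ of $\{1,\dots,j\}$, the pairing tensor $\delta_\pi\in V^{\otimes j}$ has entry one where the indices agree within every pair, and zero elsewhere. The first fundamental theorem \cite[Section 5.3]{GW09} states that these tensors span the invariant part of $V^{\otimes j}$, which is zero for odd $j$. They therefore also span the equivariant linear maps between tensor powers of $V$. In particular, every equivariant map $U\to U$ is scalar: for $\ell=2$, the three pairings act on $U$ as $I$, $I$ and $0$.

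If $j\le2d$, the $\delta_\pi$ are linearly independent. Indeed, give each pair of $\pi$ its own index value. Only $\delta_\pi$ is nonzero at the resulting entry.

We also need the following standard dimension bound.

\begin{lemma}\label{lem:large}
Let $E$ be an irreducible representation that embeds in $V^{\otimes j}$ for some $j\le d/2$, but for no $j\le\ell$. Then $\dim E\ge\binom d{\ell+1}$.
\end{lemma}

\begin{proof}
Embed $E$ in $V^{\otimes t}$ with $t$ minimal, so $\ell+1\le t\le d/2$. Every contraction of two slots vanishes on $E$, since otherwise it would embed $E$ in $V^{\otimes(t-2)}$. So $E$ consists of traceless tensors.

The orthogonal projection $\Pi$ onto $E$ is a combination of pairing tensors. Those pairing two input slots vanish on traceless tensors, and the others permute the slots. Thus $\Pi$ acts on traceless tensors as a combination of permutations. The coefficients are not all zero, because $\Pi$ fixes $E$.

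For $i_1<\dots<i_t$, the tensor $e_{i_1}\otimes\dots\otimes e_{i_t}$ is traceless and its permutations are linearly independent. Its image under $\Pi$ is therefore a nonzero element of $E$, supported on the orderings of $\{i_1,\dots,i_t\}$. Different sets give orthogonal images. Hence $\dim E\ge\binom dt\ge\binom d{\ell+1}$.
\end{proof}

\end{document}
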